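# A short proof of stability and performance for finite-tail cost MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability and performance theorem of Köhler and Allgöwer (2021) for model predictive control (MPC) with a finite-tail cost. The assumptions are unchanged: a positive definite stage cost, and a known feedback that, near the origin, respects the constraints and makes the stage cost decay exponentially. So is the conclusion: on a prescribed sublevel set of the value function, a long enough horizon gives recursive feasibility, asymptotic stability, and a suboptimality bound. The proof rests on one inequality: the first $K$ steps of any admissible prediction cost at least a fraction $1-q^K$ of the value function capped at a fixed level, for a fixed $q<1$. Applied to the shifted optimal prediction, it gives feasibility and stability. Applied to an arbitrary competing trajectory, it gives performance. A short supplement recovers the explicit horizon bound of the original proof, with a suboptimality index that is at least as good.

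## 1. Introduction

Model predictive control (MPC) is usually stabilized by a terminal set and a local control Lyapunov function (CLF), both designed offline (Mayne et al., 2000). Magni et al. (2001) instead used the cost of running a locally stabilizing feedback for $M$ steps beyond the prediction horizon $N$. Köhler and Allgöwer (2021, Thm. 5) proved that, for large $N$, this scheme is stabilizing and nearly optimal on a given sublevel set of the value function. Their proof follows the optimal prediction into the region where the feedback is valid, invokes a known decay estimate there, and bounds the tail by a linear program (LP). It then repeats the decay argument along an infinite-horizon optimal trajectory. We show that the theorem needs none of these steps.

### Related work

Switching to a stabilizing input partway through a prediction is a standard device in MPC without terminal ingredients. Grimm et al. (2005) switch at a stage of small cost, which gives estimates of order $1/N$. Tuna et al. (2006) and Grüne and Rantzer (2008) obtain geometric estimates, closely related to the convergence bound for value iteration of Lincoln and Rantzer (2006). Grüne (2009) and Grüne et al. (2010) combine all switching times in an LP, and Reble and Allgöwer (2012) give a continuous-time counterpart.

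Under local assumptions, one must also deal with predicted states outside the local region. Limon et al. (2006) count the steps spent there, and Boccia et al. (2014) enlarge the controllability constant to cover a sublevel set.

Köhler et al. (2023) treat general terminal costs, including finite tails, under global assumptions and without state constraints. Their Remark 1 surveys the local extensions. Köhler (2026) extends the LP analysis of the finite tail for use in adaptive MPC. Perez et al. (2026) study a weighted, optimized tail and take a relaxed dynamic programming inequality as a hypothesis.

### Contribution

We prove the theorem of Köhler and Allgöwer (2021), under its original assumptions, from one elementary estimate (Proposition 3). The switching device, the geometric recursion, and the enlarged constant come from the works above. What we add is to run the recursion on the *capped* value function along *arbitrary* admissible predictions. The resulting estimate holds at every state, feasible or not. It can therefore be used at the successor state before feasibility is known there, and the terminal state never has to be located. The proof uses no external result, and its horizon condition involves only the sum $N+M$.

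The original proof also produces explicit constants, which are not part of the theorem's statement but show the benefit of a long tail. Proposition 5 recovers them from the same estimate.

### Notation

The integers in $[a,b]$ are denoted by $\mathbb I_{[a,b]}$, and those not less than $a$ by $\mathbb I_{\ge a}$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanish at zero. Empty sums are zero, $\inf\emptyset=\infty$, and $0^0=1$.

## 2. Finite-tail cost MPC

This section recalls the system (Sec. 2.1), the local feedback (Sec. 2.2), and the controller (Sec. 2.3) of Köhler and Allgöwer (2021).

### 2.1 Setup

The system and its constraints are

$$x(t+1)=f(x(t),u(t)),\qquad x(0)=x_0,\qquad (x(t),u(t))\in\mathbb Z\subseteq\mathbb X\times\mathbb U,$$

where $\mathbb X=\mathbb R^n$ and $\mathbb U\subseteq\mathbb R^m$ is compact. The dynamics $f$ and the stage cost $\ell:\mathbb X\times\mathbb U\to\mathbb R_{\ge0}$ are continuous, $f(0,0)=0$, and the origin is interior to $\mathbb Z$. Put $\ell_{\min}(x):=\inf_{u\in\mathbb U}\ell(x,u)$. Let $V_{\infty,0}(x)$ be the infimum of the total cost over all infinite trajectories from $x$ that satisfy the constraints.

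**Assumption 1** (Tracking stage cost). We have $\ell(0,0)=0$, and some $\underline\alpha_\ell,\overline\alpha_\ell\in\mathcal K_\infty$ satisfy $\underline\alpha_\ell(\|x\|)\le\ell_{\min}(x)\le\overline\alpha_\ell(\|x\|)$ on $\mathbb X$.

### 2.2 Stabilizing feedback

Let $\kappa:\mathbb X\to\mathbb U$ be a given continuous feedback. Write $(\phi_{\mathrm x}(k,x),\phi_{\mathrm u}(k,x))$ for the state and input it produces $k$ steps after starting at $x$.

**Assumption 2** (Locally stabilizing controller). For some $\rho\in[0,1)$, $C\ge1$, and $\epsilon>0$, every $x$ with $\ell_{\min}(x)\le\epsilon$ satisfies

$$\ell(\phi_{\mathrm x}(k,x),\phi_{\mathrm u}(k,x))\le C\rho^k\ell_{\min}(x),\qquad (\phi_{\mathrm x}(k,x),\phi_{\mathrm u}(k,x))\in\mathbb Z,\qquad k\in\mathbb I_{\ge0}.$$

### 2.3 MPC formulation

Fix $N,M\in\mathbb I_{\ge1}$. A *plan from $x$* is a sequence $(z_k,v_k)\in\mathbb X\times\mathbb U$, $k\in\mathbb I_{\ge0}$, with

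$$z_0=x,\qquad z_{k+1}=f(z_k,v_k),\qquad v_k=\kappa(z_k)\ \text{ for } k\ge N.$$

Thus a plan has $N$ free inputs. We write

$$\ell_k:=\ell(z_k,v_k),\qquad S_K:=\sum_{k=0}^{K-1}\ell_k,$$

and call the plan *$K$-admissible* if $(z_k,v_k)\in\mathbb Z$ for all $k<K$. The MPC problem is

$$V_{N,M}(x):=\inf\{S_{N+M}\ :\ (N+M)\text{-admissible plans from }x\}.\tag{1}$$

The last $M$ terms of $S_{N+M}$, together with their constraints, form the finite-tail cost $V_{\mathrm f,M}(z_N)$ of the original formulation. Problem (1) is *feasible* if $V_{N,M}(x)<\infty$. As in the original paper, a minimizer is then taken to exist; for closed $\mathbb Z$, this follows from continuity and compactness. The controller applies the input $u(t)=v_0$ of any optimal plan from $x(t)$.

## 3. Theoretical analysis

Proposition 3 gives the basic estimate, and Theorem 4 derives the closed-loop properties from it. We abbreviate $V:=V_{N,M}$.

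**Proposition 3.** *Let Assumption 2 hold and let $\gamma\ge C/(1-\rho)$. Put*

$$q:=1-1/\gamma\in[0,1),\qquad W(x):=\min\{V(x),\gamma\epsilon\}.$$

*For all $x\in\mathbb X$ and $K\in\mathbb I_{\ge0}$, every $K$-admissible plan from $x$ satisfies*

$$\min\{V(x)-S_K,\ \gamma\epsilon\}\le\gamma\,\ell_{\min}(z_K),\tag{2}$$

$$S_K\ge(1-q^K)\,W(x).\tag{3}$$

*In particular, (2) with $K=0$ gives $W\le\gamma\ell_{\min}$ on all of $\mathbb X$.*

**Proof.** If $\ell_{\min}(z_K)>\epsilon$, then (2) is immediate. Otherwise, keep the first $K$ inputs and use $\kappa$ from time $K$ on. This is again a plan. By Assumption 2, it satisfies the constraints at all times, and its stage costs from time $K$ on sum to at most $\gamma\ell_{\min}(z_K)$. Hence $V(x)\le S_K+\gamma\ell_{\min}(z_K)$, which proves (2).

Now put $r_k:=W(x)-S_k$. For $k<K$ the plan is $k$-admissible, so (2) gives $r_k\le\gamma\ell_k$. Therefore $r_{k+1}=r_k-\ell_k\le q\,r_k$. Thus $r_K\le q^KW(x)$, which is (3). $\square$

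**Theorem 4** (Köhler and Allgöwer, 2021, Thm. 5). *Let Assumptions 1–2 hold, and fix $\overline V>0$ and $M\in\mathbb I_{\ge1}$. There is a constant $N_{\overline V,M}\ge0$ with the following property. If $N>N_{\overline V,M}$ and $x_0\in\mathbb X_{\overline V}:=\{x : V_{N,M}(x)\le\overline V\}$, then Problem (1) is feasible at all times, the closed loop satisfies the constraints, and the origin is asymptotically stable. Moreover, for some $\epsilon_{N,M},\alpha_{N,M}\in(0,1]$ independent of $x_0$,*

$$\sum_{t=0}^\infty\ell(x(t),u(t))\le\frac{V_{N,M}(x_0)}{\epsilon_{N,M}}\le\frac{V_{\infty,0}(x_0)}{\alpha_{N,M}}.\tag{4}$$

**Proof.** Use Proposition 3 with $\gamma:=\max\{C/(1-\rho),\overline V/\epsilon\}$, so that $V=W$ on $\mathbb X_{\overline V}$. Set

$$N_{\overline V,M}:=\max\{0,\ \gamma\log\gamma+1-M\},\qquad p:=q^{N+M-1},\qquad \epsilon_{N,M}:=\frac{1-\gamma p}{1-p}.$$

Since $q\le e^{-1/\gamma}$, the condition $N>N_{\overline V,M}$ gives $\gamma p<1$. Hence $\epsilon_{N,M}\in(0,1]$.

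**Part I: Decrease.** Take an optimal plan from $x\in\mathbb X_{\overline V}$, and let $x^+:=z_1$. Since $V(x)=W(x)$,

$$\ell_{\min}(x)\le V(x)\le\gamma\ell_{\min}(x)\le\gamma\ell_0.\tag{5}$$

Deleting the first entry leaves an $(N+M-1)$-admissible plan from $x^+$, whose first $N+M-1$ steps cost $V(x)-\ell_0$. By (3) and (5),

$$(1-p)\,W(x^+)\le V(x)-\ell_0\le(1-p)\,V(x)-(1-\gamma p)\,\ell_0 .$$

Hence $W(x^+)\le V(x)-\epsilon_{N,M}\ell_0\le(1-\epsilon_{N,M}/\gamma)V(x)<\gamma\epsilon$. The cap is therefore inactive at $x^+$, and

$$V(x^+)\le V(x)-\epsilon_{N,M}\,\ell_0.\tag{6}$$

**Part II: Feasibility and stability.** By (6), the set $\mathbb X_{\overline V}$ is invariant. Thus Problem (1) stays feasible and the constraints hold. Inequalities (5)–(6) and Assumption 1 give

$$\underline\alpha_\ell(\|x(t)\|)\le V(x(t))\le\gamma\,(1-\epsilon_{N,M}/\gamma)^t\,\overline\alpha_\ell(\|x_0\|).$$

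Also, $\mathbb X_{\overline V}$ is a neighbourhood of the origin, because $\gamma\overline\alpha_\ell(\|x\|)<\overline V$ implies $W(x)<\overline V\le\gamma\epsilon$ and hence $V(x)=W(x)$. This proves asymptotic stability. Summing (6) along the closed loop gives the first inequality in (4).

**Part III: Performance.** The first $N$ steps of any infinite trajectory from $x_0$ that satisfies the constraints, continued by $\kappa$, form an $N$-admissible plan. By (3), these steps alone cost at least $(1-q^N)V(x_0)$. So $V_{\infty,0}(x_0)\ge(1-q^N)V(x_0)$, and (4) holds with $\alpha_{N,M}:=(1-q^N)\,\epsilon_{N,M}$. $\square$

This completes the proof of the theorem, with constants $\epsilon_{N,M}$ and $\alpha_{N,M}$ that tend to $1$ geometrically in $N$. The constants in the original proof have two further features: they use the smaller value $\gamma=C/(1-\rho)$, and $1-\epsilon_{N,M}$ decays like $\rho^M$. Both also follow from (2).

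**Proposition 5.** *Let Assumptions 1–2 hold, and fix $\overline V>0$ and $M\in\mathbb I_{\ge1}$. Put $\gamma:=C/(1-\rho)$, $q:=1-1/\gamma$, and*

$$N_0:=\big\lceil\max\{0,\overline V/\epsilon-\gamma\}\big\rceil,\qquad \underline\gamma:=\min\{\gamma,\overline V/\epsilon\},\qquad c_M:=\frac{C\rho^M(1-\rho)}{1-\rho^M}.$$

*Suppose that $N>N_0$ and that $\theta:=q^{N-N_0}$ satisfies $\theta\underline\gamma\le1$ and $\theta\gamma c_M<1$. Then the conclusions of Theorem 4 hold for this $N$, with*

$$\epsilon_{N,M}=1-\theta\gamma c_M,\qquad \alpha_{N,M}=(1-\theta)\,\epsilon_{N,M}.$$

**Proof.** Use Proposition 3 with the present $\gamma$. For any $N$-admissible plan from $x\in\mathbb X_{\overline V}$, the numbers $r_k:=V(x)-S_k$ are non-increasing, and (2) gives

$$r_{k+1}\le r_k-\min\{r_k/\gamma,\ \epsilon\},\qquad k<N.$$

They start at or below $(\gamma+N_0)\epsilon$ and drop by at least $\epsilon$ per step while above $\gamma\epsilon$. Hence $r_{N_0}\le\min\{r_0,\gamma\epsilon\}=W(x)$. From then on $r_{k+1}\le q\,r_k$, so

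$$V(x)-S_N\le\theta\,W(x).\tag{7}$$

For an optimal plan, the left side of (7) is the tail cost $T:=\sum_{j=0}^{M-1}\ell_{N+j}$. Thus $T\le\theta\underline\gamma\epsilon\le\epsilon$ and $T\le\theta\gamma\ell_0$. By the first bound, Assumption 2 applies at every $z_{N+j}$ with $j\in\mathbb I_{[0,M-1]}$. So the plan satisfies the constraints at all times, and

$$\rho^j\,\ell_{N+M}\le C\rho^M\ell_{N+j}.$$

Summing over $j$ gives $\ell_{N+M}\le c_MT\le\theta\gamma c_M\ell_0$. Deleting the first entry of the plan shows that $V(z_1)\le V(x)-\ell_0+\ell_{N+M}$, which proves (6).

Inequality (5), with the larger $\gamma$ used there, needs no horizon condition. Hence Part II applies unchanged. Part III applies with (7) in place of (3). $\square$

**Remark 6** (Comparison to the state of the art). In the notation of Proposition 5, the horizon bound of Köhler and Allgöwer (2021) reads, for $\gamma>1$,

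$$N>N_0+\frac{\max\{\log\underline\gamma,\ \log(\gamma c_M),\ 0\}}{\log(1/q)}.$$

It implies the hypotheses of Proposition 5, and their $\epsilon_{N,M}$ equals ours. Their suboptimality index is $\epsilon_{N,M}/(1+\gamma\theta)$. Ours is never smaller, because $\theta\le q$ and

$$(1-\theta)(1+\gamma\theta)=1+\gamma\theta\,(q-\theta)\ge1.$$

Proposition 5 keeps their step count $N_0$ and their shifted candidate. It replaces their LP by one summation, and (7) replaces both of their decay arguments. Theorem 4 needs neither the step count nor any estimate of the tail. Neither proof needs an infinite-horizon optimal trajectory to exist.

The expression $(1-\gamma p)/(1-p)$ is known. It is the LP index of Grüne et al. (2010) for horizon $N+M$ and a horizon-independent controllability constant; see also Köhler et al. (2023, Thm. 4). Part I obtains it directly, with state constraints and under the local Assumption 2.

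**Remark 7** (Roles of the two horizons). The proof of Theorem 4 requires only $N+M-1>\gamma\log\gamma$, with $\gamma=\max\{C/(1-\rho),\overline V/\epsilon\}$. For every $\overline V$, it therefore covers $N=1$ once $M$ is large, whereas the original bound requires $N>N_0$ for all $M$. This does not mean that a long tail enlarges the region of attraction, since the set $\mathbb X_{\overline V}$ itself depends on $N$ and $M$. Likewise, the factor $1-q^N$ in $\alpha_{N,M}$ improves only with $N$.

## 4. Numerical example

We evaluate the bounds for the four-tank example of Köhler and Allgöwer (2021), using only their reported constants $C=6.9$, $\rho=0.93$, and $\epsilon=0.08$. These give $\gamma=C/(1-\rho)\approx98.6$. The sharper numerical estimates behind their own short-horizon design are not used here.

For $\overline V=\epsilon$ and $N=5$, Proposition 5 certifies every $M\ge53$, as does the original bound. Theorem 4 needs $N+M\ge454$, so Proposition 5 is the better choice on this small set.

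For $\overline V=\gamma\epsilon$, the original bound needs $N\ge451$, however long the tail. Theorem 4 still needs only $N+M\ge454$ and so certifies $N=5$, $M=449$. For the same $\overline V$ with $N=500$ and $M=25$, the original suboptimality index is about $0.59$, and Proposition 5 raises it to about $0.94$.

## 5. Conclusion

With a positive definite stage cost and a locally exponentially stabilizing feedback in the sense of Assumption 2, the closed-loop guarantees of finite-tail cost MPC on a sublevel set follow from the single inequality (3). Capping the value function makes this inequality valid at every state. One application then gives recursive feasibility and stability, and a second gives the comparison with the infinite-horizon optimum.
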